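# A Short Proof of Consistency for the Kernel Estimate of Relative Density

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $P$ be the marginal law of a stationary ergodic sequence in a metric space. Suppose the probabilities of the balls of radius $r$ about two points $x$ and $y$ have a ratio tending to a finite positive limit $R$ as $r\to0$. MacQueen's theorem says that a ratio of kernel sums estimates $R$ consistently, the sample size growing first and the window shrinking second. The kernel is non-increasing and integrable, and the ball probabilities are assumed differentiable in $r$, with positive derivative at and near $0$.

This paper proves the theorem from one elementary inequality and the ergodic theorem. Of the differentiability assumption only one consequence is used: small balls about $y$ have probability at least a constant times their radius. An example shows that this condition cannot simply be dropped, although it can be for the normal kernel. The separation assumption in MacQueen's theorem on discrete distributions is also removed.

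**1. Introduction.** This paper gives a short proof of the main result, Theorem 1, of MacQueen (n.d.). That result concerns the *relative density*, a limit of ratios of ball probabilities, which takes the place of a ratio of densities when there is no natural reference measure.

More specifically, let $X_1,X_2,\ldots$ be a stationary ergodic sequence in a metric space $(M,d)$ with its Borel sets. Let $X$ have the common law $P$ of the $X_i$. Beyond elementary integration, the only result used is the ergodic theorem of Birkhoff (1931), in this form: for every bounded measurable $g:M\to\mathbb R$,

$$\frac1n\sum_{i=1}^n g(X_i)\to Eg(X)\quad\text{a.s.}$$

This reduces the problem to comparing two expected kernel weights, one at $x$ and one at $y$. MacQueen compares them by differentiating the ball probabilities and integrating the derivatives against the kernel. Here the ball probabilities are used directly, since the level sets of a non-increasing kernel are balls.

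Integration over level sets is a classical device in the theory of approximate identities, and no novelty is claimed for it. Its closest earlier use known to me is by Greblicki, Krzyżak and Pawlak (1984), on kernel regression in Euclidean space with kernels of unbounded support. As I recall their argument, it separates the high levels of the kernel from the low ones, and controls the low ones by setting the tail of the kernel against a lower bound for ball probabilities. Both ideas are used below. Ferraty, Mas and Vieu (2007) also express expected kernel weights through ball probabilities, in Banach spaces and for smooth kernels on $[0,1]$. The contribution here is to reduce MacQueen's theorem to a single one-sided inequality of this kind, proved from scratch.

**2. The method.** Write

$$S(z,r)=\{w\in M:d(z,w)\le r\},\qquad F_z(r)=P(S(z,r)),$$

and let $M_0$ consist of the points $z$ with $F_z(r)>0$ for every $r>0$. For $x,y\in M_0$, put

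$$R=R(x,y)=\lim_{r\downarrow0}F_x(r)/F_y(r)$$

whenever the limit exists.

MacQueen assumes that, for $z\in M_0$, $F_z(r)$ is continuous in $z$ and differentiable in $r\ge0$, with derivative $f(z,r)$ positive throughout a neighborhood of $r=0$. We need only

$$\liminf_{r\downarrow0}F_y(r)/r>0, \tag{1}$$

where the value $+\infty$ is allowed. His assumption implies (1), whether or not $y$ is an atom, because

$$\frac{F_y(r)}{r}\ge\frac{F_y(r)-F_y(0)}{r}\to f(y,0)>0.$$

A neighborhood of $0$ is taken, as usual, to contain $0$. Section 5.1 shows that the theorem would be false if the derivative were required to be positive only for $r>0$.

The method is as follows. Suppose each small ball about $x$ has at most $A$ times the probability of the corresponding ball about $y$. Then the expected kernel weight at $x$ is at most $A$ times that at $y$, plus one value of the kernel taken far out in its tail. Condition (1) makes this extra term negligible. This gives the upper bound, and exchanging $x$ and $y$ gives the lower bound.

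**3. The Estimate.** A *kernel* is a non-increasing function $K:[0,\infty)\to[0,\infty)$ with $\int_0^\infty K(t)\,dt=1$. This is the class in MacQueen's abstract; his Theorem 1 also asks that $K$ be continuous and positive. For $b>0$, his estimate is

$$R_{n,b}(x,y)=\frac{\sum_{i=1}^nK(b\,d(x,X_i))}{\sum_{i=1}^nK(b\,d(y,X_i))}, \tag{2}$$

after a common factor $b/n$ is canceled. We give it the value $+\infty$ if the denominator vanishes.

**Theorem 1.** *Let $K$ be any kernel and let $x,y\in M_0$. Suppose $R$ exists, $0<R<\infty$, and (1) holds. Given $\delta,\gamma>0$, one can find $b_1$, and then $n_1$ for each $b\ge b_1$, so that*

$$\Pr\big(|R_{n,b}(x,y)-R|\le\delta\ \text{ for all } n\ge n_1\big)\ge1-\gamma.$$

The proof is in the Appendix. The conclusion is that of MacQueen's Theorem 1, and by Section 2 the hypotheses are weaker than his.

The next two results are supplements, and the proof of Theorem 1 does not depend on them. The first comes from the same inequality. It covers continuous positive densities in $\mathbb R^k$, for which (1) fails when $k\ge2$, under a further condition on the kernel. It also covers the values $R=0$ and $R=\infty$, which MacQueen deferred.

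**Theorem 2.** *Let $K$ be a kernel and let $x,y\in M_0$. Suppose $R$ exists in $[0,\infty]$ and one of the following holds:*

*(a) for some $k>0$, $\ \liminf_{r\downarrow0}r^{-k}\max\{F_x(r),F_y(r)\}>0$, and $t^kK(t)\to0$ as $t\to\infty$;*

*(b) for every $\varepsilon>0$, $\ K(2t)\le\varepsilon K(t)$ for all sufficiently large $t$.*

*Then for each $b>0$, $R_{n,b}(x,y)$ converges a.s. as $n\to\infty$ to a constant, and this constant tends to $R$ as $b\to\infty$. If $R<\infty$, the conclusion of Theorem 1 holds.*

Condition (b) asks nothing of $P$. It is satisfied by the normal kernel, the exponential kernel and every kernel of bounded support.

MacQueen's own second theorem treats discrete distributions whose atoms are separated by a fixed positive distance. He leaves open the case where atoms accumulate. No separation is in fact needed.

**Theorem 3.** *Let $K$ be any kernel, let $x,y\in M$, and suppose $P(\{y\})>0$. With probability one, $R_{n,b}(x,y)\to P(\{x\})/P(\{y\})$ as $n$ and $b$ tend to infinity in any manner.*

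These two proofs are in the Appendix as well.

**4. Comparison with earlier arguments.** The only earlier proof of MacQueen's theorem known to me is his own, which runs through three lemmas. He first uses l'Hôpital's rule to pass from $F_x/F_y$ to the ratio of the derivatives. He then writes each expected kernel weight as an integral against a derivative. Finally he rescales and truncates the two integrals and compares the integrands.

Two of these steps need repair. The first two lemmas presuppose that $x$ and $y$ are not atoms. Also, the truncation point $c$ in his display (2) is chosen for a given $b$, after which $b$ is required to exceed a multiple of $c$. One $c$ must therefore serve for all large $b$, which calls for a tail estimate that is not supplied. In the example of Section 5.1 no such $c$ exists.

The present proof replaces the three lemmas by inequality (3) of the Appendix and the tail estimate (4). It uses no density, no l'Hôpital's rule and no change of variable.

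One could instead follow Ferraty, Mas and Vieu (2007, Lemma 4 of the arXiv version) and find the asymptotic size of each expected weight separately. For the present kernels, that route requires a dominated convergence argument on an unbounded range, and the answer has a different order at atoms. Inequality (3) finds the limit of the ratio without evaluating either term, so it needs neither dominated convergence nor a division into cases.

**5. Illustrative examples.** These examples show that two stronger readings of MacQueen's statement are false.

**5.1. The derivative at zero.** Let the $X_i$ be independent standard normal vectors in $\mathbb R^3$, with density $\varphi$. Let $K(t)=(1+t)^{-2}$, a continuous positive kernel. The function

$$F_z(r)=r^3\int_{|w|\le1}\varphi(z+rw)\,dw$$

is smooth in $(z,r)$. Its derivative in $r$ is the integral of $\varphi$ over the boundary of $S(z,r)$, which is positive for $r>0$ and zero at $r=0$. Take $y=0$ and $|x|=3$, so that $R=\varphi(x)/\varphi(0)=e^{-9/2}$.

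For $r>0$, $b^2K(br)=(b^{-1}+r)^{-2}$ increases to $r^{-2}$ as $b\to\infty$. By the ergodic theorem and monotone convergence, the a.s. limit in $n$ of $R_{n,b}(x,y)$ therefore tends, as $b\to\infty$, to

$$E|X-x|^{-2}\big/E|X|^{-2}.$$

Polar coordinates give $E|X|^{-2}=1$. Jensen's inequality gives

$$E|X-x|^{-2}\ge\frac1{E|X-x|^2}=\frac1{12}>e^{-9/2}.$$

So the estimate is inconsistent, and (1) cannot be omitted from Theorem 1.

**5.2. The order of the limits.** Let the $X_i$ be independent standard normal variables on the line. Take $K(t)=\sqrt{2/\pi}\,e^{-t^2/2}$, $x=1$ and $y=-1$. All of MacQueen's hypotheses hold, and $R=1$.

Almost surely, for every $n$, the distances from $x$ and from $y$ to the set $\{X_1,\ldots,X_n\}$ are different. Hence, for every fixed $n$, $R_{n,b}(x,y)$ tends to $0$ or $\infty$ as $b\to\infty$. So $n_1$ must be allowed to depend on $b$ in Theorem 1, and the convergence announced in MacQueen's abstract cannot be read as an unrestricted joint limit.

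## APPENDIX.

**Proof of Theorem 1.** Put $V_z=K(b\,d(z,X))$. Fix $A>R$, and choose $s>0$ so that $F_x(r)\le AF_y(r)$ for $0<r\le s$. Taking monotone limits in $r$, we get

$$\Pr(d(x,X)\in I)\le A\Pr(d(y,X)\in I)$$

for every interval $I=[0,r]$ or $[0,r)$ with $0\le r\le s$. If $u>K(bs)$, the set $\{r\ge0:K(br)>u\}$ is such an interval, since $K$ is non-increasing. Thus $\Pr(V_x>u)\le A\Pr(V_y>u)$ for $u>K(bs)$, while $\Pr(V_x>u)\le1$ for the remaining $u$. Integrating over $u>0$ gives

$$EV_x\le K(bs)+A\,EV_y. \tag{3}$$

Now let $b\to\infty$. Since $tK(t)\le2\int_{t/2}^\infty K\to0$, we have $K(bs)=o(1/b)$. On the other hand, fix $a>0$ with $K(a)>0$. Then $EV_y\ge K(a)F_y(a/b)>0$, and by (1) this bound is at least a positive constant times $1/b$ for large $b$. Hence

$$K(bs)/EV_y\to0. \tag{4}$$

Dividing (3) by $EV_y$, and recalling that $A>R$ was arbitrary, we obtain $\limsup EV_x/EV_y\le R$. Since $R>0$, condition (1) also holds at $x$, so exchanging the points gives $\limsup EV_y/EV_x\le1/R$. Thus $EV_x/EV_y\to R$.

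Choose $b_1$ so that $|EV_x/EV_y-R|<\delta$ for all $b\ge b_1$. For each such $b$, the ergodic theorem applied to the two sums in (2) gives $R_{n,b}(x,y)\to EV_x/EV_y$ a.s. The events $\{|R_{n,b}(x,y)-R|\le\delta\text{ for all }n\ge m\}$ therefore increase with $m$ to an event of probability one. Take for $n_1$ any $m$ for which the probability is at least $1-\gamma$. ∎

**Proof of Theorem 2.** Keep the notation above. Since $x,y\in M_0$, both $EV_x$ and $EV_y$ are positive, and $R_{n,b}(x,y)\to EV_x/EV_y$ a.s. for each $b$.

Suppose $R<\infty$. For any $A>R$, inequality (3) holds as before, because its proof did not use (1). It remains to check (4).

Under (a), $\max\{F_x,F_y\}\le(1+A)F_y$ on $(0,s]$. So $EV_y\ge K(a)F_y(a/b)$ is at least a positive constant times $b^{-k}$ for large $b$, while $K(bs)=o(b^{-k})$.

Under (b), use $EV_y\ge K(bs/2)F_y(s/2)$. For every $\varepsilon>0$ and all large $b$,

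$$K(bs)\le\varepsilon K(bs/2)\le\varepsilon\,EV_y/F_y(s/2).$$

In either case (4) holds, so $\limsup EV_x/EV_y\le R$. This bound is trivially true when $R=\infty$. The hypotheses are symmetric in $x$ and $y$, so also $\limsup EV_y/EV_x\le1/R$, with $1/0=\infty$ and $1/\infty=0$. Hence $EV_x/EV_y\to R$. When $R<\infty$, the last paragraph of the preceding proof applies unchanged. ∎

**Proof of Theorem 3.** Let $P_n$ be the empirical law of $X_1,\ldots,X_n$. For $z\in\{x,y\}$ and every integer $m\ge1$,

$$K(0)P_n(\{z\})\le\frac1n\sum_{i=1}^nK(b\,d(z,X_i))\le K(0)P_n(S(z,1/m))+K(b/m).$$

Only countably many sets occur here. By the ergodic theorem, outside one null event their frequencies all converge to their probabilities. Let $n,b\to\infty$ in any manner, noting that $K(b/m)\to0$, and then let $m\to\infty$. It follows that the middle term tends to $K(0)P(\{z\})$. Since $K(0)P(\{y\})>0$, we may divide the limit at $x$ by the limit at $y$. ∎
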